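# Treedepth and the Complexity of Algebraic Decision Tree Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for optimizing and counting decision trees of depth $\Delta$ on $n$ Boolean features take about $n^\Delta$ steps. Arimura unified these tasks as *Algebraic Decision Tree Counting* (ADTC) over a semiring $R$, and asked how it relates to $\#\mathrm P$ and $\mathrm{NP}_\infty(R)$. We answer this for commutative semirings and for queries with product weights, a fixed number of additive metrics, and a unary bound on tree size.

We give polynomial-time reductions in both directions between ADTC and algebraic model counting on CNF formulas supplied with an elimination forest of height $\tau$. On inputs of length $N$, they exchange $\Delta\log_2 n$ and $\tau$ up to a factor $1+\varepsilon$ and an additive $O(\log^2N)$. Hence ADTC is $\mathrm{NP}_\infty(R)$-complete, and its logarithmic-depth case is equivalent to model counting at treedepth $\log^2N$. The two problems also have the same optimal time exponent, up to quasi-polynomial factors.

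We also treat near-optimal trees. Suppose that a depth-$\Delta$ tree with at most 7% error can be found in time $n^{(1-\varepsilon)\Delta}N^{O(1)}$ whenever one with no error exists. Then satisfiability of polynomial-size Boolean formulas on $\nu$ variables is decidable in time $2^{(1-\varepsilon)\nu+o(\nu)}$.

## 1 Introduction

Shallow *decision trees* are a standard model in interpretable machine learning. Interest has moved from finding one optimal tree to describing the *Rashomon set* of all near-optimal ones [24]. Exact methods for both tasks rest on a dynamic program [14, 16] that takes about $n^\Delta$ steps. Arimura [2] formulated this program over a semiring, so that one problem, ADTC, covers optimization, counting, sampling and model profiling. He left open its complexity relative to $\#\mathrm P$ and to the semiring class $\mathrm{NP}_\infty(R)$ [3].

Classical NP-hardness [9] does not explain the cost of shallow trees. At logarithmic depth the dynamic program is quasi-polynomial, so the problem is not NP-hard there unless all of NP has quasi-polynomial algorithms. We show that, from this depth upward, ADTC is equivalent to *algebraic model counting* (AMC) [10] on formulas of *treedepth* $\Delta\log n$.

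Our results hold for the queries of Definition 1, which include constraints on size, error and contingency tables.

- **Equivalence with model counting.** In Sec. 3, we reduce AMC to ADTC and back, over every commutative semiring. Both reductions preserve the value. They preserve the parameter up to a factor $1+\varepsilon$ and an additive $O(\log^2N)$.

- **Completeness and exponents.** Theorem 3 answers Arimura's question: ADTC is $\mathrm{NP}_\infty(R)$-complete, and counting small accurate trees is $\#\mathrm P$-complete. Fitting a tree of logarithmic depth is complete for an intermediate class of Pilipczuk and Wrochna [20]. Up to quasi-polynomial factors, the exponent in $n^\Delta$ can be lowered by a constant factor if and only if the exponent in the $2^\tau$ bound for AMC can.

- **Hardness of near-optimal trees.** In Sec. 4, we show that a tolerance of seven percentage points does not lower the exponent, unless exhaustive search for formula satisfiability can be improved exponentially. The returned tree must respect the depth bound. The result holds already at depth $O((\log\log n)^4)$.

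Under that assumption, finding one member of the Rashomon set has the same worst-case exponent as computing its entire profile.

### 1.1 Related work

**Hardness of optimal trees.** Ordyniak and Szeider [17] proved W[2]-hardness in the depth by a reduction from Hitting Set. Combined with the reduction of Pătraşcu and Williams [19], this route gives the exponent $(1-o(1))\Delta$ for zero error, provided that CNF satisfiability needs exhaustive search. It gives neither a converse reduction nor a constant error gap. From [19] we take the idea of encoding a block of variables by one choice. Loff and Milovanov [13] simulate games by decision trees when the input is a truth table or a circuit.

Koch, Strassle and Tan [11] proved superpolynomial lower bounds for proper learning under the randomized Exponential Time Hypothesis (ETH). They allow the output tree to be larger than the target, which we do not, but they do not determine the exponent.

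Algorithms refuting ETH were reported in late 2026; see [12, 15]. They concern clauses of bounded width. We know of no $2^{(1-\varepsilon)\nu}$ algorithm for unrestricted formulas. Our reductions are unconditional.

**Treedepth and intermediate classes.** Papadimitriou and Yannakakis [18] placed the VC dimension in a class between P and NP. The closest work to Sec. 3 is [20], which characterizes satisfiability at bounded treedepth by stack machines. Its reductions are Boolean and lose constant factors in the treedepth. We borrow its idea of pushing symbols in blocks, and we split trees at half their weight as in [22].

**Interactive proofs in lower bounds.** Formula satisfiability was used as a basis for fine-grained hardness in [1], and was combined with interactive proofs in [4]. Sec. 4 uses the protocol of Goldwasser, Kalai and Rothblum [7]. As in streaming proofs [5], the input is fingerprinted before the coins are revealed. Our addition is a data set that forces a decision tree to play the prover with a negligible increase in depth. This limits the worst-case guarantees of fast approximate methods for Rashomon sets, such as [8].

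## 2 Preliminaries

### 2.1 Basic definitions

Logarithms are binary, and $R$ is a commutative semiring. The bracket $[P]$ is $1\in R$ if $P$ holds and $0\in R$ otherwise. We write $N$ for the input length, where an element of $R$ counts as one symbol.

An *exact reduction* is a polynomial-time map between instances that preserves the value and does no arithmetic in $R$. Every element of $R$ in its output is $0$, $1$, or a copy of an input element.

### 2.2 Decision trees and their metrics

The data consist of a sample $S$ of $m$ examples, labels $y:S\to L$, and $n$ Boolean features. The features are given as a matrix in which rows and columns may repeat.

Let $\mathcal M_\Delta$ be the set of decision trees of depth at most $\Delta$ that repeat no feature on a path, as in the algorithm of [2]. We assume $1\le\Delta\le n$. The *size* of a tree $t$ is its number of leaves, and $t(x)$ is its prediction on $x$.

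An *additive metric* $\sigma$ and a *product weight* $\alpha$ have the forms
$$
\sigma(t,S)=\sum_{\ell}\underline\sigma(\ell)+\sum_{x\in S}\underline\sigma(t(x),x),
\qquad
\alpha(t,S)=\prod_{\ell}\underline\alpha(\ell)\prod_{x\in S}\underline\alpha(t(x),x).
$$
Here $\ell$ runs over the leaf labels of $t$, with multiplicity. The entries of $\underline\sigma$ are natural numbers in unary, and those of $\underline\alpha$ lie in $R$. Size, error and the cells of contingency tables are additive metrics.

### 2.3 Our problems

Fix a rank $d\ge2$. Hidden constants may depend on $d$ and $\varepsilon$.

**Definition 1 (ADTC).** A query consists of a depth $\Delta$, a size bound $s$ in unary, a product weight $\alpha$, a vector $\boldsymbol\sigma$ of $d$ additive metrics beginning with size, and a constraint $\phi$. The constraint is a Boolean combination of inequalities between rational functions of the metrics. The task is to compute
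$$
\sum_{t\in\mathcal M_\Delta}[\mathrm{size}(t)\le s]\,[\phi(\boldsymbol\sigma(t,S))]\,\alpha(t,S).
$$

At logarithmic depth the size bound is no restriction, since we can take $s=2^\Delta$. At large depth some bound is needed for membership in $\#\mathrm P$, because $|\mathcal M_\Delta|\ge2^{2^\Delta}$ with two labels.

**Definition 2 (AMC).** The input is a CNF $\Gamma$ on variables $X$, with weights $\omega(x,0),\omega(x,1)\in R$ and an *elimination forest*. This is a rooted forest on $X$ in which the variables of each clause lie on one root-to-leaf path. The task is to compute
$$
\sum_{a\models\Gamma}\ \prod_{x\in X}\omega(x,a_x).
$$

The *height* $\tau$ of a forest is the largest number of vertices on a root-to-leaf path. The least height of an elimination forest is the treedepth of $\Gamma$. Branching along the forest solves AMC in $2^\tau N^{O(1)}$ operations.

## 3 Efficient Reductions

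We first turn formulas into data sets (Sec. 3.1), and then turn queries into formulas (Sec. 3.2). Sec. 3.3 derives the classification.

### 3.1 From formulas to decision trees

A node of the decision tree will assign a block of variables through its choice of feature. We begin by arranging the blocks.

**Lemma 1 (Balancing).** Consider a forest with $\nu$ vertices and height $\tau$, and let $b\ge1$ be an integer. In polynomial time, its vertices can be partitioned into possibly empty *bags* of size at most $b$, placed at the nodes of a binary tree, such that:

1. if $x$ is an ancestor of $x'$, then the bag of $x$ equals, or is an ancestor of, the bag of $x'$;
2. the tree has fewer than $2\nu$ nodes and height at most $\tau/b+3\log\nu+2$.

*Proof.* By Kraft's inequality, binary trees of heights $h_i$ can be joined into one of height at most $\lceil\log\sum_i2^{h_i}\rceil$. The joining nodes have empty bags and two children each.

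For a connected forest, we prove the height bound $\tau/b+3\log\nu+1$ by induction. Follow the path from the root that always enters a largest subtree. Put its first $b$ vertices, or all of them if there are fewer, into the root bag, and delete them.

If the path continues, the component containing it has height at most $\tau-b$. Its bag tree therefore has height at most $\tau/b+3\log\nu$.

Every other component has $\nu_i\le\nu/2$ vertices. Their bag trees satisfy
$$
\sum_i2^{h_i}\le2^{\tau/b+1}\sum_i\nu_i^3\le2^{\tau/b-1}\nu^3,
$$
so they can be joined within height $\tau/b+3\log\nu$. Attach the two resulting trees to the root bag. Property 1 holds because the deleted set is closed under taking ancestors.

For a disconnected forest, joining the components adds at most one to the bound. There are at most $\nu$ nonempty bags, and they include all leaves. Hence there are fewer than $\nu$ joining nodes. ∎

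A decision tree could branch first and then choose inconsistent assignments in its branches. The following examples prevent this.

A *skeleton* $K$ is a binary tree in which every internal node has a 0-child and a 1-child, and these are either both internal or both leaves. In the second case, the node is a *bottom node* and its $i$-child has label $i$. Let $V$ be the set of internal nodes. Each $v\in V$ has its own group $F_v$ of features. A *copy* of $K$ is a decision tree with the shape and leaf labels of $K$ that tests a feature of $F_v$ at each $v$.

**Definition 3 (Guards).** For $v\in V$ and $i,j\in\{0,1\}$, the *guard* $g(v,i,j)$ is an example on which all features of each group $F_u$ take one common value. This value is:

- the direction toward $v$, if $u$ is a proper ancestor of $v$;
- $i$, if $u=v$;
- $j$ in the 0-subtree of $v$, and $1-j$ in its 1-subtree;
- $0$ elsewhere.

The label of the guard is that of the leaf of $K$ to which these values lead.

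This label is $i$ for a bottom node $v$ and $i\oplus j$ otherwise. Thus $g(v,0,j)$ and $g(v,1,j)$ have different labels, and only features of $F_v$ separate them.

**Lemma 2 (Rigidity).** A tree with at most $|V|$ internal nodes is correct on all guards if and only if it is a copy of $K$.

*Proof.* Copies are correct by definition. For the converse, let $V_v$ be the internal nodes at or below $v$, and let $G_v$ be their guards. A tree $t$ that is correct on $G_v$ must test every group $F_u$ with $u\in V_v$. It therefore has at least $|V_v|$ internal nodes.

We show by induction that equality makes $t$ a copy of the subtree at $v$. Under equality, $t$ tests each of these groups once and tests no other group. This settles the case of a bottom node.

Otherwise, suppose that the root of $t$ tests $F_u$ with $u\ne v$. It sends the pair $g(v,\cdot,0)$ to one side and the pair $g(v,\cdot,1)$ to the other. Both sides must then test $F_v$, a contradiction.

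So the root tests $F_v$. If $v_i$ is the $i$-child of $v$, all of $G_{v_i}$ goes to side $i$. The node count forces equality on both sides, and the induction hypothesis applies. ∎

**Theorem 1 (From AMC to ADTC).** Given an AMC instance with $\nu$ variables and height $\tau$, and an integer $b\ge1$, one can construct a two-label ADTC instance with
$$
n\le4\nu2^b,\qquad \Delta\le\tau/b+3\log\nu+3
$$
and a constraint $\mathrm{error}\le e$, in time polynomial in $N$ and $2^b$. The trees counted correspond bijectively to the satisfying assignments, with equal weights.

If all weights are $1$, we can take $e=0$ and $\alpha=1$. At the cost of a further factor $2^{O(\Delta)}$ in time and in $n$, we can take $s=2^\Delta$.

*Proof.* Apply Lemma 1, and let $X_v$ be the bag at $v$. Replace every missing child by a bottom node with an empty bag. This gives a skeleton $K$ with $|V|\le4\nu$, whose depth $\Delta$ obeys the stated bound. The group $F_v$ has one feature $f_{v,a}$ for each assignment $a$ to $X_v$. Thus copies of $K$ correspond bijectively to assignments to $X$.

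The sample contains the guards and two more kinds of examples.

*Clause examples.* For a clause $C$, choose a bottom node $z$ whose ancestors' bags contain all variables of $C$. Add an example with label $1$ and the following features. At a proper ancestor $u$ of $z$, the feature $f_{u,a}$ points toward $z$ if $a$ satisfies no literal of $C$, and away from $z$ otherwise. The feature at $z$ is $0$. All other features are $1$.

If the assignment of a copy falsifies $C$, the example reaches $z$ and receives label $0$. Otherwise it leaves the path, enters a subtree whose features are all $1$, and receives label $1$.

*Probes.* For a variable $x\in X_v$, take the feature values of $g(v,0,0)$ and change each $f_{v,a}$ to $a_x$. On this example, a copy predicts the value that it assigns to $x$. Include the example twice, with opposite labels. Give the first occurrence the weight $\omega(x,i)$ for prediction $i$. All other weights are $1$.

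Set $s=|V|+1$ and $e=\nu$. Every tree makes exactly one error on each pair of probes. So the constraint holds exactly when the tree is correct on all guards and clause examples. By Lemma 2, the trees counted are the copies whose assignments satisfy $\Gamma$. The probes give them the required weights.

If all weights are $1$, omit the probes. For the last statement, extend $K$ by nodes with empty bags to a complete tree of depth $\Delta$ before defining the examples. Then $|V|+1=2^\Delta$. ∎

### 3.2 From decision trees to formulas

A tree of depth $\Delta$ has about $2^\Delta$ possible node positions, too many to receive their own variables. We need a formula of polynomial size that still spends only about $\log n$ variables per level.

An *expression* is a constant of $R$, a *test* $[\Gamma]$ for a CNF $\Gamma$, a product $EE'$, a sum $E+E'$, or a sum $\sum_xE$ over a Boolean variable. Its *nesting depth* is the largest number of symbols $+$ and $\sum$ on a branch of its syntax tree.

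**Lemma 3 (Compilation).** An expression without free variables and of nesting depth $h$ reduces exactly to an AMC instance of height at most $h+1$.

*Proof.* Give each $\sum$ its own variable, each $+$ a selector variable, and each constant a marker variable. Nesting arranges these variables in a forest of height at most $h+1$. For a subexpression $u$, let $A_u$ be the conjunction of the selector literals that lead to $u$. Write the following clauses:

- $\neg A_u\vee C$, for each clause $C$ of a test at $u$;
- $l\vee\neg x$, for each literal $l$ of $A_u$, if $x$ is introduced at $u$;
- $\neg A_u\vee x$, if $x$ is a marker at $u$.

Each clause lies on one path of the forest. A true marker has its constant as its weight, and all other weights are $1$.

Fix the variables above $u$. If $A_u$ is false, all variables within $u$ are forced to $0$, and their weighted count is $1$. If $A_u$ is true, their weighted count is the value of $u$, by induction on the expression. ∎

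**Theorem 2 (From ADTC to AMC).** For every fixed $\varepsilon>0$, ADTC reduces exactly to AMC with
$$
\tau\le(1+\varepsilon)\Delta\log n+O(\log^2N).
$$

*Proof.* We construct an expression and apply Lemma 3. Put $\rho=\max\{1,\lceil\log s\rceil\}$ and $B=\lceil\varepsilon\Delta/\rho\rceil$, so that $\Delta/B\le\rho/\varepsilon$.

*Subproblems.* A *path* $P$ is a sequence of literals $f=i$, and $S_P$ is the set of examples that satisfy it. It is *valid* if it has length at most $\Delta$ and repeats no feature. Metric vectors $z$ have entries bounded by $N^{O(1)}$, and $|z|$ denotes the size coordinate.

Let $T(P,z)$ be the sum of $\alpha(t,S_P)$ over the trees $t$ with $\boldsymbol\sigma(t,S_P)=z$ all of whose branches extend $P$ to valid paths. The answer to the query is
$$
\sum_z[\,|z|\le s\,]\,[\phi(z)]\,T(\emptyset,z).
$$

A *chunk* is a path $C=(f_1=i_1,\dots,f_l=i_l)$ with $1\le l\le B$. Appended to $P$, it has $l+1$ exits. For $j\le l$, the exit $P_j$ follows the first $j-1$ literals of $C$ and then takes $f_j=1-i_j$. The exit $P_{l+1}$ follows all of $C$. Suppressing $P$ and $C$, put
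$$
G(a,c,z)=\sum_{z_a+\dots+z_c=z}\ \prod_{j=a}^cT(P_j,z_j).
$$
We write $T_r$ and $G_r$ for these functions when $|z|\le2^r$. Within a recurrence, $H=2^{r-1}$.

*Recurrences.* Every tree has a leaf, so $G_{-1}(a,c,z)=[a>c][z=0]$. For $r\ge0$, split a sequence of trees at the first position where the running size exceeds $H$:
$$
\begin{aligned}
G_r(a,c,z)={}&[\,|z|\le H\,]\,G_{r-1}(a,c,z)\\
&+\sum_{j=a}^c\ \sum_{z_1+z_2+z_3=z}[\,|z_1|\le H<|z_1|+|z_2|\,]\\
&\qquad\cdot G_{r-1}(a,j-1,z_1)\,T_r(P_j,z_2)\,G_{r-1}(j+1,c,z_3).
\end{aligned}\tag{1}
$$

Now let $r\ge1$, and consider a tree with more than $H$ and at most $2H$ leaves. Its nodes with more than $H$ leaves below them are internal and form a path from the root, the *spine*.

If the spine has at most $B$ nodes, record it as a chunk, with the last direction set to $1$. Otherwise record its first $B$ steps. In either case the chunk and the subtrees at its exits determine the tree, and conversely. Hence
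$$
\begin{aligned}
T_r(P,z)={}&[\,|z|\le H\,]\,T_{r-1}(P,z)\\
&+\sum_C\sum_{z_1+z_2+z_3=z}[i_l=1]\,[\,|z_2|,|z_3|\le H<|z_2|+|z_3|\,]\\
&\qquad\cdot G_{r-1}(1,l-1,z_1)\,T_{r-1}(P_l,z_2)\,T_{r-1}(P_{l+1},z_3)\\
&+\sum_C\sum_{z_1+z_2=z}[l=B]\,[\,|z_2|>H\,]\,G_{r-1}(1,B,z_1)\,T_r(P_{B+1},z_2).
\end{aligned}\tag{2}
$$
In both recurrences, the tests and the bound $|z|\le2H$ imply the size bound required by each call.

The base case is a single leaf:
$$
T_0(P,z)=[P\text{ valid}]\sum_{\ell\in L}\underline\alpha(\ell)\sum_{z_1}[z=\underline{\boldsymbol\sigma}(\ell)+z_1]\,U_\ell(S,z_1).
$$
For a set $A$ of examples split into fixed halves $A_1,A_2$, we use
$$
\begin{aligned}
U_\ell(A,z)&=\sum_{z_1+z_2=z}U_\ell(A_1,z_1)\,U_\ell(A_2,z_2),\\
U_\ell(\{x\},z)&=[x\in S_P]\,[z=\underline{\boldsymbol\sigma}(\ell,x)]\,\underline\alpha(\ell,x)+[x\notin S_P]\,[z=0].
\end{aligned}
$$

*Encoding.* Sums over vectors, indices and chunks are sums over their binary encodings, and tests reject invalid encodings. A chunk consists of its length and $B$ slots of $\lceil\log n\rceil+1$ bits each, with unused slots forced to zero. The numerical arguments of a call, including the length of its path, take $O(\log N)$ fresh variables whose values are fixed by a test. The sum over $L$ is written as a balanced binary sum.

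Any predicate of $O(\log N)$ variables has a CNF of polynomial size. This covers $\phi$ and all the arithmetic tests.

A path is never copied. It is represented by the chunks and exit indices already bound on the current branch. Whether a slot belongs to the path, and which literal it contributes, depend on $O(\log N)$ variables. So the validity of $P$ and the condition $x\in S_P$ are conjunctions of polynomially many such predicates. We write $[x\notin S_P]$ as a balanced sum, over the slots, of tests saying that this slot holds the first literal violated by $x$.

*Size.* Unfold the recurrences from $T_\rho(\emptyset,z)$. Call the final call in (2) a *long step*. It extends the path by $B$ literals. After more than $\Delta/B$ long steps the value is $0$, so we cut the branch there.

Every other call descends in the order $G_r>T_r>G_{r-1}$. A branch therefore contains $O(\rho)$ calls, and each recurrence contains at most six. The expression has size $6^{O(\rho)}N^{O(1)}=N^{O(1)}$.

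*Nesting depth.* After binding a chunk, a branch takes a long step, lowers $r$, or ends. It thus binds at most $\Delta/B+\rho$ chunks. Their slots contribute at most
$$
(\Delta+\rho B)(\log n+2)\le\bigl((1+\varepsilon)\Delta+\rho\bigr)(\log n+2).
$$
Everything else contributes $O(\log N)$ per call and $O(\log^2N)$ in the base case. Finally, $\Delta\le n$ gives $2\Delta\le\varepsilon\Delta\log n+O(1)$. Rescaling $\varepsilon$ proves the bound. ∎

### 3.3 Putting it together

We use two known completeness results.

- The problem $\mathrm{SAT}(R)$ is to evaluate $\sum_{x_1}\cdots\sum_{x_\nu}E$, where $E$ is built from literals and constants by addition and multiplication. It is $\mathrm{NP}_\infty(R)$-complete ([6], with the revised machine model of [3]).
- CNF satisfiability with a given elimination forest of height at most $\log^2N$ is complete for nondeterministic polynomial-time machines with logarithmic work space and a freely readable stack of height $O(\log^2N)$ [20]. Let $\mathcal C$ be the closure of this class under polynomial-time many-one reductions.

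**Theorem 3 (Complexity of ADTC).** The following hold for every commutative semiring $R$.

1. ADTC and $\mathrm{SAT}(R)$ are equivalent under exact reductions, so ADTC is $\mathrm{NP}_\infty(R)$-complete. Counting the error-free trees with given depth and size bounds is $\#\mathrm P$-complete under parsimonious reductions.
2. For fixed $c\ge1$, ADTC with $\Delta\le\log^cN$ and AMC with $\tau\le\log^{c+1}N$ are equivalent under exact reductions.
3. Deciding whether $m$ examples with two labels admit an error-free tree of a given depth $\Delta\le\log m$ is $\mathcal C$-complete.
4. The infimum of the $c$ for which ADTC is solvable in $n^{c\Delta}N^{O(\log N)}$ operations equals the infimum of the $c$ for which AMC is solvable in $2^{c\tau}N^{O(\log N)}$ operations.

*Proof.* Take $b=\lceil\varepsilon^{-1}\log(4N)\rceil$ in Theorem 1. The reduction is then polynomial, and $\log n\le(1+\varepsilon)b$. Thus
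$$
\Delta=O(\tau/\log N+\log N),\qquad
\Delta\log n\le(1+\varepsilon)\tau+O(\log^2N).\tag{3}
$$

(1) Theorems 1 and 2 make ADTC and AMC equivalent. Lemma 3 reduces $\mathrm{SAT}(R)$ to AMC. For the converse, expand each clause by $[l\vee C]=[l]+[\neg l][C]$, and write each weight as $\omega(x,0)[\neg x]+\omega(x,1)[x]$. The unweighted case of Theorem 1 is a parsimonious reduction from $\#\mathrm{SAT}$. Membership in $\#\mathrm P$ holds because $s$ is unary.

(2) Use Theorem 2 and the first bound in Eq. (3). Constant factors are absorbed by polynomial padding, with repeated guards or tautological clauses.

(3) For membership, apply Theorem 2 over the Boolean semiring with $s=2^\Delta\le m$, and pad. For hardness, use the unweighted case of Theorem 1 with a complete skeleton. Here $\Delta=O(\log N)$, so the construction is polynomial. The size bound is redundant, and there are at least $2^\Delta$ guards.

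(4) Compose an algorithm for either problem with the reduction to it. By Theorem 2 and Eq. (3), the constant $c$ grows by a factor of at most $1+\varepsilon$, and the remaining factor is $N^{O(\log N)}$. Let $\varepsilon$ tend to zero. ∎

## 4 Extension to Near-Optimal Trees

In Theorem 1, a falsified clause costs only one error. Rashomon sets usually allow a constant fraction of additional errors. We now obtain a constant gap while keeping $\Delta\log n$ close to the number of variables.

**Theorem 4 (Constant error gap).** Given a Boolean formula $\Phi$ of length $N$ on $\nu$ variables, and an integer $1\le k\le\nu$, one can construct a two-label data set and a depth $\Delta$ with
$$
\Delta=k+O(\log^3N),\qquad n\le2^{\nu/k+\Delta+1},\qquad m=2^{O(\Delta^2)}
$$
such that:

1. if $\Phi$ is satisfiable, some tree in $\mathcal M_\Delta$ makes no error;
2. otherwise, every tree of depth at most $\Delta$ errs on more than 7% of the examples.

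The construction is deterministic and takes time polynomial in $N$, $n$ and $m$.

### 4.1 Construction of the data set

We use the protocol of [7], in the multilinear form of [21, Sec. 4.6].

**Fact 1.** For $\Phi$ there are a field $\mathbb F$ of characteristic two and size $O(\log^2N)$, and a protocol with a fixed schedule of $\kappa=O(\log^3N)$ bits. Each bit is either sent by the prover or is a fresh public coin. From the transcript, a polynomial-time verifier either rejects or outputs a claim
$$
\sum_xr_xa_x=\gamma
$$
about an assignment $a$, with $r_x,\gamma\in\mathbb F$. The coefficients $r_x$ depend only on the coins.

- If $a$ satisfies $\Phi$, a deterministic prover always produces a claim that is true for $a$.
- If $a$ falsifies $\Phi$, every prover produces such a claim with probability at most $1/100$.

To obtain this form, balance $\Phi$ and arithmetize it as a layered circuit of polynomial size and depth $O(\log N)$. The protocol exchanges $O(\log^2N)$ field elements and has soundness error $O(\log^2N/|\mathbb F|)$. Its only access to the input is one evaluation of the multilinear extension, at a point determined by the coins. That check is the displayed claim.

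**Features.** Split the variables into blocks $X_1,\dots,X_k$ of size at most $\lceil\nu/k\rceil$, and put $\Delta=k+\kappa+1$. Let $K$ be the complete binary tree of depth $\Delta$. Its nodes are bit strings, and level $j$ consists of the strings of length $j-1$. In this section, each leaf is labeled by the parity of its string.

An internal node $u$ has one feature $f_{u,a}$ for every *move* $a$ at its level:

- at level $j\le k$, a move is an assignment to $X_j$;
- the next $\kappa$ levels follow the schedule of the protocol, with moves $0,1$ at a prover level and one dummy move at a coin level;
- the last level has one dummy move.

Copies of $K$ are defined as before.

**Examples.** We define three distributions. The first two enforce the shape of $K$, and the third runs the protocol.

$\mathcal D_1$: Draw uniform bits $p_1,\dots,p_\Delta$. Every feature at level $j$ equals $p_j$. The label is $p_1\oplus\dots\oplus p_\Delta$.

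$\mathcal D_2$: Draw uniform, $2\Delta$-wise independent bits $p_u$ for the internal nodes, and set $f_{u,a}=p_u$. These bits select a *true path* in $K$, whose leaf gives the label.

$\mathcal D_3$: Draw the coins, a uniform $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$, and a uniform pad $p_j$ for each block level and each prover level. The label is $1$. For $u$ at level $j<\Delta$, set
$$
f_{u,a}=
\begin{cases}
p_j\oplus\lambda\bigl(\sum_{x\in X_j}r_xa_x\bigr)&\text{at a block level},\\
p_j\oplus a&\text{at a prover level},\\
\text{the corresponding coin}&\text{at a coin level}.
\end{cases}
$$
A last-level node $u=u_1\cdots u_{\Delta-1}$ determines a transcript, consisting of the coins and the prover bits $u_j\oplus p_j$. We say that $u$ *passes* if the verifier outputs a claim on this transcript and
$$
\bigoplus_{j\le k}(u_j\oplus p_j)=\lambda(\gamma).\tag{4}
$$
The feature at $u$ points to the leaf labeled $1$ if $u$ passes, and to the leaf labeled $0$ otherwise.

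Each distribution can be generated from $O(\Delta^2)$ random bits. For $\mathcal D_2$, take one bit of each value of a random polynomial of degree less than $2\Delta$ over $\mathrm{GF}(2^\Delta)$. The sample lists the outcomes of all seeds of a common length, with multiplicities $2$, $4$ and $1$ for the three distributions. The bounds on $n$, $m$ and the construction time follow.

### 4.2 Analysis

Fix a tree $t$ of depth at most $\Delta$, and let $e_i$ be its error under $\mathcal D_i$. A last-level node $u$ is *regular* if $t$ agrees with a copy of $K$ on the path to $u$, at $u$, and at the two leaves below $u$. Let $q$ be the fraction of last-level nodes that are not regular.

**Lemma 4 (Robust rigidity).** $q\le4e_1+8e_2$.

*Proof.* Under $\mathcal D_1$ and $\mathcal D_2$, all features of a node agree, so we may say that $t$ queries nodes of $K$.

A leaf of $t$ is *full* if its path queries every level exactly once. Under either distribution, each full leaf has probability $2^{-\Delta}$. Hence the probability $\pi_1$ of reaching a leaf that is not full is the same under both. Such a leaf misses a level, so its label is unbiased under $\mathcal D_1$. This gives $\pi_1\le2e_1$.

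Now work under $\mathcal D_2$. The path in $t$ and the true path together read at most $2\Delta$ bits, so we may treat all bits as independent. A full leaf is *tight* if its queries and answers, in some order, form a root-to-leaf path of $K$. That path is then the true path.

Consider a full leaf that is not tight. It has queried exactly one last-level node. Some ancestor of that node is unqueried or points away from it. So, with conditional probability at least $1/2$, the true path ends through an unqueried last-level node, and the label is then unbiased. The conditional error is therefore at least $1/4$.

Let $\pi_2$ be the probability of reaching a full leaf that is either not tight or tight with the wrong label. We obtain $\pi_2\le4e_2$.

With probability $q$, the tree $t$ departs from $K$ along the true path. Condition on the first departure being at a node $v$, where a wrong leaf label counts as a departure at its parent. This fixes only the bits above $v$. There are three cases.

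- The tree stops at $v$. Its leaf is not full.
- The tree queries a node other than $v$. If this node is an ancestor of $v$, a level is repeated. Otherwise it lies off the true path with probability at least $1/2$. In either event, the leaf reached is not tight.
- The tree queries the last-level node $v$ but has a wrong label below it. This leaf is reached with probability at least $1/2$.

Thus $q/2\le\pi_1+\pi_2\le2e_1+4e_2$. ∎

**Lemma 5 (Soundness).** If $\Phi$ is unsatisfiable, then $2e_3\ge0.99-q$.

*Proof.* Extend the regular paths of $t$ to a copy $t^*$ of $K$. Let $u$ be the last-level node that an example from $\mathcal D_3$ reaches in $t^*$.

For fixed coins and fixed $\lambda$, each fresh pad makes the corresponding bit of $u$ uniform, given the earlier bits. Hence the padded bits of $u$, the coins and $\lambda$ are independent and uniform. In particular, $u$ is uniform and independent of $\lambda$.

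The node $u$ determines the moves of $t^*$ along its path. It therefore determines an assignment $a$ and the transcript, whose prover bits are these moves. The left side of (4) equals $\lambda(\sum_xr_xa_x)$.

Condition on all padded bits of $u$. Then $a$ is fixed, and each prover move depends only on earlier coins. The moves thus form a prover strategy. By Fact 1, for at least a $0.99$ fraction of all nodes $u$, the verifier rejects or its claim is false for $a$.

Given that such a node is reached, it fails to pass with probability at least $1/2$. Indeed, $\lambda$ is independent of $u$ and maps each nonzero element to a uniform bit.

At least a $0.99-q$ fraction of the nodes are of this kind and also regular. On examples that reach them, $t$ and $t^*$ agree. ∎

*Proof of Theorem 4.* Suppose that $a$ satisfies $\Phi$. Take the copy of $K$ that plays the blocks of $a$ and then the bits of the honest prover. This is possible because each node's string contains the earlier coins without pads. Every copy is correct under $\mathcal D_1$ and $\mathcal D_2$. This copy always satisfies (4), so it is also correct under $\mathcal D_3$.

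If $\Phi$ is unsatisfiable, Lemmas 4 and 5 give $4e_1+8e_2+2e_3\ge0.99$. The error on the sample is then
$$
\frac{2e_1+4e_2+e_3}{7}\ge\frac{0.99}{14}>0.07.\qquad ∎
$$

**Corollary 1 (Hardness of near-optimal trees).** Let $0<\varepsilon<1$. Suppose that an algorithm runs in time $n^{(1-\varepsilon)\Delta}(nm)^{O(1)}$ and returns a tree of depth at most $\Delta$ with at most 7% error whenever an error-free one exists. Then satisfiability of polynomial-size formulas on $\nu$ variables is decidable in time $2^{(1-\varepsilon)\nu+o(\nu)}$.

It suffices that the algorithm works on instances with $\Delta=O((\log\log n)^4)$ and $m=n^{o(1)}$. If it is deterministic, then NEXP does not have polynomial-size formulas.

*Proof.* Take $k=\lceil\log^4\nu\rceil$ in Theorem 4. Then $\Delta=(1+o(1))k$ and $\log\log n=\Theta(\log\nu)$, and
$$
\Delta\log n\le\Delta(\nu/k+\Delta+1)=(1+o(1))\nu.
$$
Also $m=n^{o(1)}$ and $nm=2^{o(\nu)}$. Run the algorithm up to its time bound, and accept exactly when it returns a tree of depth at most $\Delta$ with at most 7% error.

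The last statement follows from Williams's theorem [23]. It states that deterministic satisfiability algorithms for polynomial-size formulas with running time $2^\nu/\nu^{\omega(1)}$ imply this lower bound. ∎

The same proof applies to approximating, within any multiplicative factor, the number of depth-$\Delta$ trees with at most 7% error. That number is positive exactly when $\Phi$ is satisfiable.

## 5 Conclusion

For the queries of Definition 1, the quantity $\Delta\log n$ in decision tree analysis plays the role of treedepth in model counting. This correspondence locates ADTC relative to $\#\mathrm P$ and $\mathrm{NP}_\infty(R)$, classifies its polylogarithmic-depth cases, and ties its time exponent to that of AMC. A tolerance of 7% does not lower the exponent unless formula satisfiability has an exponentially faster algorithm.

Three questions remain open. The additive $O(\log^2N)$ term prevents our equivalence from classifying depths below $\log N$. We do not know whether the gap in Theorem 4 can approach 50% with the same exponent. We also do not know whether the gap problem is itself $\mathcal C$-complete at logarithmic depth.
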